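\documentclass[letterpaper]{scrartcl}
\usepackage[total={16.2cm,23.5cm}]{geometry}
\usepackage{amsmath,amsthm,amssymb,tikz,natbib}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\unit}{\mathbf{e}}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Proportionality and the Limits of Consequentialism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Peters and Skowron showed that a committee rule maximizing a function of voter utilities can satisfy neither the core nor laminar proportionality. We allow a rule to maximize an arbitrary function of who supports each winner. Such \emph{consequentialist} rules include those of Thiele and Phragm\'en, as well as the core-stable harmonic entropy rule.

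We prove two uniqueness theorems. The first concerns divisible projects with funding caps, additive utilities, and non-satiated voters. Here a consequentialist rule that is Pareto-optimal, is continuous, and treats disjoint electorates separately must maximize the entropy of cost shares, an objective due to Kroer and Peters. The second says that in approval-based committee elections, the core alone forces this objective asymptotically. Take a large replica of any non-satiated election, and place it among sufficiently many outside parties. After adding a vanishing fraction of candidates, which may depend on the rule, every consequentialist core-stable rule selects a committee close to an entropy maximizer. Consequently, for every such rule there are nearly laminar elections in which a small party loses almost all of its own seats by sharing candidates with a large party.
\end{abstract}

\section{Introduction}

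In 1899, Phragm\'en complained that Thiele's election method punishes compromise: when two parties agree on common candidates, the smaller party gives up too many of its own seats. \citet{PS} turned this complaint into an axiom, \emph{laminar proportionality}. They traced the failure of Thiele's method (PAV) to its being \emph{welfarist}, meaning that it maximizes a function of voter utilities. They proved that welfarist rules fail laminar proportionality and the core, and that Pareto-optimal welfarist rules fail priceability. They also asked whether some natural rule is both priceable and Pareto-optimal.

These results identify objective functions that do not work. We now know some that do. For divisible projects, \citet{KP} obtain core outcomes by maximizing the entropy of voters' payments. \citet{BGP} use a harmonic version of entropy to prove that core committees always exist. One might expect that, once welfarism is abandoned, there are many essentially different objectives to choose from, and that one of them also answers Phragm\'en's complaint. This paper shows how little choice there is.

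\subsection*{An example}

Four voters fill $k=40$ seats. Voters $v_1,v_2,v_3$ form one party and $v_4$ forms another, and each party has 40 candidates of its own. On these alone, the seats would be split $30:10$. Now the parties agree on 8 further candidates, whom everybody approves. The figure shows three ways of making room for them; each box gives the number of winners approved by exactly the voters below it.
\begin{center}
\begin{tikzpicture}[xscale=0.8,yscale=0.55]
\foreach \s/\nl/\ns/\lbl in {0/28/4/{(a) PAV},6/26/6/{(b) entropy},12/24/8/{(c) Phragm\'en}}{
 \draw[fill=green!10] (\s,0) rectangle (\s+4,1); \node at (\s+2,0.5) {8};
 \draw[fill=blue!10] (\s,1) rectangle (\s+3,2); \node at (\s+1.5,1.5) {\nl};
 \draw[fill=blue!10] (\s+3,1) rectangle (\s+4,2); \node at (\s+3.5,1.5) {\ns};
 \foreach \i in {1,...,4} \node at (\s+\i-0.5,-0.5) {$v_\i$};
 \node at (\s+2,-1.7) {\lbl};}
\end{tikzpicture}
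\end{center}
The small party supplies three quarters of the common seats in (a), half of them in (b), and a quarter in (c). Only (c) is laminar proportional. All three committees are Pareto-optimal and in the core, so the core appears to be silent on the matter. However, an objective function has to give core outcomes in \emph{every} election. We will see that this requirement singles out (b), in the asymptotic sense described below.

\subsection*{Summary of our main results}

Borrowing a term from \citet{Sen}, we call a rule \emph{consequentialist} if it maximizes a score that depends only on the outcome, described in full: the score may use the supporter set of each winner, but nothing about the losers. The score need not be additive, anonymous, or computable.

Our first result is an exact characterization for divisible projects with caps and additive utilities (Theorem~\ref{thm:div}). We assume non-satiation, meaning that no group can exhaust the projects it likes with its own budget. A consequentialist rule that is Pareto-optimal, continuous, and separable across disjoint electorates selects only entropy maximizers. Separability can be replaced by priceability on instances that contain an isolated voter with an unlimited project of her own. Separability is the divisible form of one clause of laminar proportionality. Given the other axioms, it therefore contradicts the clause about common candidates, which demands (c).

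Our second result concerns ordinary committee rules and assumes neither continuity nor separability (Theorem~\ref{thm:core}). Let a large replica of a non-satiated election be one district of a society with many other parties. For every consequentialist rule that satisfies the core, or approximates it closely enough, we can add a vanishing fraction of candidates so that the district's representatives approach an entropy maximizer. Hence all such rules that are insensitive to a vanishing fraction of candidates give the district's voters asymptotically the same utilities. It also follows that no consequentialist core-stable rule is even approximately laminar proportional on nearly laminar elections (Corollary~\ref{cor:laminar}).

Both proofs extend the revealed-preference argument of \citet{PS}, who exhibit two elections that rank two welfare vectors in opposite ways. We use long chains of elections, along which prices change slowly. The linear comparison problems in these chains go back to \citet{Nash}, and comparing all outcomes with a one-parameter family of standard ones follows the construction of thermodynamic entropy by \citet{LY}.

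\section{The Model and Definitions of Rules}

\subsection{Elections and consequentialist rules}

An \emph{election} has a set $N$ of $n$ voters, a set $C$ of candidates, approval sets $A_i\subseteq C$, and a committee size $k\le|C|$. The supporters of $c$ form the set $N(c)$. A rule returns a non-empty set of committees of size $k$. A committee $W$ is in the \emph{core} \citep{JR} if there are no non-empty $S\subseteq N$ and $T\subseteq C$ with $|T|\le k|S|/n$ and $|A_i\cap T|>|A_i\cap W|$ for all $i\in S$. For the weaker \emph{$\alpha$-core}, $\alpha\ge1$, the last condition becomes $|A_i\cap T|>\max(\alpha|A_i\cap W|,1)$.

\emph{Laminar proportionality} \citep{PS} recursively requires that unanimously approved candidates are elected first, and that the remaining seats are split in proportion to size between groups that share no remaining candidate. It applies to \emph{laminar} elections, where this recursion ends in unanimous groups with enough candidates and involves no rounding.

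\begin{definition}
A rule is \emph{consequentialist} if for each $N$ and $k$ there is a function $g$, from multisets of $k$ subsets of $N$ to a totally ordered set, such that the rule returns exactly the committees $W$ that maximize $g((N(c))_{c\in W})$.
\end{definition}

Welfarist rules are consequentialist. So is the harmonic entropy rule, which scores $W$ by optimizing over payments to members of $W$, and which satisfies the core \citep{BGP}. Phragm\'en's rule and Equal Shares (completed by approval score) are consequentialist when ties are broken by a fixed order on supporter sets; see Remark~\ref{rem:sequential}.

\subsection{Divisible instances and the entropy rule}

A \emph{project} is a vector $a\in\reals_{\ge0}^N$ of utilities per unit of funding. A \emph{menu} $M$ assigns a supply $M(a)\ge0$ to each project, and has finite support unless we say otherwise. We write $|M|=\sum_aM(a)$, and use the same notation for the sum of a vector. An \emph{instance} $(N,b,M)$ gives each voter a budget $b_i>0$; we put $b(S)=\sum_{i\in S}b_i$ and $k=b(N)$. Instances are required to be \emph{non-satiated}: for each non-empty $S\subseteq N$, the projects valued by some member of $S$ have total supply greater than $b(S)$. A supply exceeding the total budget is called \emph{unlimited}.

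An \emph{outcome} is a menu $x\le M$ with $|x|=k$, and its utility vector is $u(x)=\sum_ax(a)a$. It is in the \emph{core} if no non-empty $S$ has an $x'\le M$ with $|x'|\le b(S)$ and $u_i(x')>u_i(x)$ for all $i\in S$. It is \emph{weakly Pareto-optimal} if this holds for $S=N$. An election is represented by letting $b_i=k/n$ and letting $M(a)$ count the candidates whose supporter set has indicator vector $a$.

A \emph{cost sharing} for $x$ gives each funded project $a$ a probability distribution $p(a)$ on $\{i:a_i>0\}$, such that $\sum_ax(a)p_i(a)=b_i$ for all $i$. The \emph{entropy} of $x$ is
\[
H(x)=\max_p\ \sum_ax(a)\sum_ip_i(a)\log\frac{a_i}{p_i(a)},
\]
or $-\infty$ if there is no cost sharing. For approval utilities, the inner sum is the Shannon entropy of $p(a)$. The \emph{entropy rule} of \citet{KP} returns the maximizers of $H$.

We will work with the dual. For prices $\lambda\in\reals_{>0}^N$ and a menu $D$, let
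\[
L(\lambda,D)=-\sum_ib_i\log\lambda_i+\sum_aD(a)\log\max(1,\lambda\cdot a).
\]
Call $x\le M$ \emph{balanced at $\lambda$} if $x(a)=M(a)$ whenever $\lambda\cdot a>1$, if $x(a)=0$ whenever $\lambda\cdot a<1$, and if
\begin{equation}\label{eq:balance}
\sum_{a\in\supp x}x(a)\frac{\lambda_ia_i}{\lambda\cdot a}=b_i\qquad\text{for all }i\in N.
\end{equation}
Summing over $i$ gives $|x|=k$. The next proposition essentially restates the optimality conditions found by \citet{KP} and \citet{GJZ}; the latter use the same non-satiation assumption. We prove it in the appendix.

\begin{proposition}\label{prop:dual}
In every instance, $L(\cdot,M)$ has a minimizer $\lambda^*$. Let $L^*$ be the minimum.
\begin{enumerate}
\item[(a)] A vector $\lambda$ minimizes $L(\cdot,M)$ if and only if some outcome is balanced at $\lambda$.
\item[(b)] The entropy maximizers are the outcomes balanced at $\lambda^*$. They all have the same utility vector $u^*$, and every outcome with utility vector $u^*$ is among them.
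\item[(c)] If $x\le M$ has $|x|\le k$ and is not an entropy maximizer, then $L(\lambda,x)<L^*$ for some $\lambda$ with $\lambda^*/2\le\lambda\le2\lambda^*$.
\end{enumerate}
\end{proposition}

\begin{example}\label{ex:half}
Suppose the voters form two parties, each with $k$ candidates of its own, and there are $m\ge1$ common candidates. Suppose each party has a budget of at least $m/2$. Give each voter in a party of size $n'$ the price $1/n'$. Party candidates then have $\lambda\cdot a=1$, and common candidates have $\lambda\cdot a=2$. There is exactly one balanced outcome: it elects all common candidates, and each party gives up $m/2$ seats, whatever its size. \qed
\end{example}

\section{Price Paths}\label{sec:paths}

This section builds the chains used in both theorems. It does not refer to any rule.

Fix an instance $(N,b,M)$, called the \emph{district}, together with $\lambda^*$ and an entropy maximizer $x^*$. Put $s=\min(1,\min_i\lambda_i^*)$, and fix $\theta\in(0,\frac12)$ with
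\[
\theta|\lambda^*|\le s/2\qquad\text{and}\qquad2\theta\lambda^*\cdot a<1\quad\text{for all }a\in\supp M.
\]
We add a set $O$ of \emph{outsiders} with total budget $B>0$, and write $I=N\cup O$ and $K=k+B$. A \emph{district project} is one that no outsider values. The unit vector of $i\in I$ is $\unit_i$.

\subsection{Definition and properties}

A \emph{state} $\sigma=(\lambda,\mu,D)$ consists of district prices $\lambda\in\reals^N_{>0}$, a price $\mu>0$ shared by all outsiders, and a menu $D$ of district projects. We write $\pi=(\lambda,\mu,\dots,\mu)$ for its price vector, and $D^+$ for the restriction of $D$ to projects with $\lambda\cdot a>1$. Its \emph{level} is
\[
\lev(\sigma)=L(\lambda,D)-B\log\mu.
\]
The \emph{standard state} $Z(\ell)$ is the state of the form $(\theta\lambda^*,\mu,0)$ that has level $\ell$.

Intuitively, a state offers the projects $D$ together with unlimited \emph{fillers}, through which a unit of utility for $i$ costs $\pi_i$. The following set will contain the amounts that a rule can spend on filler utility for the district voters. Let $Y(\sigma)$ be the compact set of all $y\in\reals_{\ge0}^N$ such that
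\begin{enumerate}
\item[(i)] $k-|D^+|\le|y|\le k$,
\item[(ii)] $|y|=k-|D^+|$, or $y_i=0$ for some $i$, and
\item[(iii)] $y=b$ if $D=0$.
\end{enumerate}

\begin{definition}
There is a \emph{price step} from $\sigma$ to a finite set $\Sigma$ of states with the same $D$ if for every $y\in Y(\sigma)$, some $(\lambda',\mu',D)\in\Sigma$ satisfies
\begin{equation}\label{eq:step}
\sum_{i\in N}y_i\frac{\lambda_i'}{\lambda_i}+B\frac{\mu'}{\mu}<|y|+B.
\end{equation}
There is an \emph{idle step}, in either direction, between $(\lambda,\mu,D)$ and $(\lambda,\mu,0)$ if $\lambda\cdot a<1$ on $\supp D$. We write $\sigma\leadsto\Sigma$ if some finite tree of steps has root $\sigma$ and all its leaves in $\Sigma$.
\end{definition}

Inequality~\eqref{eq:step} says that the old filler utilities are cheaper at the new prices. For example, lowering $\mu$ is a price step. We will use two longer paths.

\paragraph{Moving sideways.}
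If $\sigma$ and $\sigma'$ have $D=0$ and $\lev(\sigma)<\lev(\sigma')$, then $\sigma\leadsto\sigma'$. Indeed, interpolate the logarithms of the prices linearly in $m$ moves. For $y=b$, the left side of \eqref{eq:step} minus the right side is $(\lev(\sigma)-\lev(\sigma'))/m+O(1/m^2)$, which is negative for large $m$.

\paragraph{Moving along a ray.}
Suppose we wish to multiply $\lambda$ by a scalar $\rho\ne1$. Fix $\gamma>0$ and let $h=(\log\rho)/m$. In each of $m$ moves, compute $y^\circ=k-|D^+|$ at the current state, multiply $\lambda$ by $\exp(h)$, and multiply $\mu$ by $\exp(-(hy^\circ+\gamma|h|)/B)$. If $|y|=y^\circ$, the left side of \eqref{eq:step} minus the right side is $-\gamma|h|+O(h^2)$. So for large $m$, each move satisfies \eqref{eq:step} for $|y|=y^\circ$. If $\rho<1$, it then also does so for $|y|\ge y^\circ$, and is a price step.

The function $h\mapsto L(\exp(h)\lambda,D)$ is convex and has subgradient $-y^\circ$ at zero. Hence a move raises the level by at least $\gamma|h|$, and by at most $\gamma|h|$ plus $|h|$ times the absolute change in $y^\circ$. Since $y^\circ$ is monotone along the ray, the total rise is at most $\gamma|\log\rho|+|h||D|$. This can be made arbitrarily small.

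\subsection{Comparing states with standard states}

\begin{lemma}\label{lem:down}
Let $\sigma=(\tau\tilde\lambda,\mu,D)$, where $\theta\le\tau\le2$, $\lambda^*/2\le\tilde\lambda\le2\lambda^*$, and $2\theta\lambda^*\cdot a<1$ on $\supp D$. Then $\sigma\leadsto Z(\ell)$ for every $\ell>\lev(\sigma)$.
\end{lemma}
\begin{proof}
Move down the ray to $\theta\tilde\lambda$, keeping the level below $\ell$. Remove $D$ by an idle step, and move sideways to $Z(\ell)$.
\end{proof}

Moving up a ray is harder, because of the case $y_i=0$ in (ii). In this case, however, the price of voter $i$ can be raised for free, and this leads to a state of distinctly lower level.

\begin{lemma}\label{lem:up}
Let $0<\eta<\frac12$ and $\Delta=\eta^2\min_{i\in N}b_i/8$. Let $\sigma=(\tau\lambda^*,\mu,(1-\eta)x^*)$ with $\theta\le\tau\le2$. For $i\in N$, obtain $\sigma^i$ from $\sigma$ by dividing the price of $i$ by $1-\eta$ and multiplying $\mu$ by $\exp(-\Delta/B)$. Then
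\[
\lev(\sigma^i)\le\lev(\sigma)-3\Delta
\qquad\text{and}\qquad
Z(\lev(\sigma)-\Delta)\leadsto\{\sigma,\ Z(\lev(\sigma)-2\Delta)\}.
\]
\end{lemma}
\begin{proof}
Passing to $\sigma^i$ raises $\log\max(1,\lambda\cdot a)$ by at most $\frac{\eta}{1-\eta}\cdot\frac{\lambda_i^*a_i}{\lambda^*\cdot a}$. By \eqref{eq:balance}, $L$ changes by at most $b_i\log(1-\eta)+\eta b_i\le-4\Delta$. The change in $\mu$ adds $\Delta$ to the level, which proves the first claim.

From $Z(\lev(\sigma)-\Delta)$, insert $(1-\eta)x^*$ by an idle step. Move up the ray to $\tau\lambda^*$, keeping the level below $\lev(\sigma)$, and then lower $\mu$ to reach $\sigma$. Let $\xi$ be a state on the ray and $\xi'$ its successor. Then $\xi'$ satisfies \eqref{eq:step} if $|y|=y^\circ$, and $\xi^i$ satisfies it if $y_i=0$. So there is a price step from $\xi$ to $\{\xi'\}\cup\{\xi^i:i\in N\}$. By the first claim and Lemma~\ref{lem:down}, $\xi^i\leadsto Z(\lev(\sigma)-2\Delta)$.
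\end{proof}

\begin{remark}\label{rem:bounded}
All states in these trees have $\theta\lambda^*/2\le\lambda\le4\lambda^*$. On this box, $L$ is uniformly bounded for menus $D\le M+1$ supported on $\supp M$. Levels move monotonically between the endpoints of each path, and a step to $\xi^i$ changes $B\log\mu$ only by $\Delta\le k$. So for such $D$, a bound on $|B\log\mu|$ at $\sigma$ and on the target level gives a bound on $|B\log\mu|$ throughout the tree, independent of $B$ and $\eta$.
\end{remark}

\subsection{Forcing a price step}

Inequality~\eqref{eq:step} concerns the average filler. To control each filler separately, we offer slightly better fillers from a slightly curved set. Efficiency then forces all funded fillers to be nearly equal. Call a pair $(z,w)\in\reals_{\ge0}\times\reals_{\ge0}^I$ \emph{regular} for $\sigma$ if
\[
\pi\cdot w=z,\qquad\mu\sum_{j\in O}w_j=B,\qquad(\lambda_iw_i)_{i\in N}\in Y(\sigma).
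\]

\begin{lemma}\label{lem:curve}
Fix a price step from $\sigma$ to $\Sigma$, and $\omega>0$. There are polytopes $F_\kappa\subseteq[0,\omega]^I$, for $\kappa>0$, that have boundedly many vertices and satisfy
\[
\{a\in[0,\omega]^I:\pi\cdot a\le1\}\subseteq F_\kappa\subseteq\{a:\pi\cdot a\le1+\kappa\},
\]
with the following property. For a sequence $\kappa\to0$, take weakly Pareto-optimal outcomes of menus in which the vertices of $F_\kappa$ are unlimited. Suppose the amounts spent on projects in $F_\kappa$, and the utility vectors obtained from these projects, converge to a regular pair $(z,w)$ with $w_i<\omega z$ for all $i$. Then there is a state in $\Sigma$, with prices $\pi'$, such that eventually all funded projects in $F_\kappa$ have $\pi'\cdot a<1$.
\end{lemma}
\begin{proof}
By compactness of $Y(\sigma)$, there is $c>0$ such that \eqref{eq:step} can always be satisfied with margin $c$. Choose $\zeta>0$ with $\zeta|\pi'|<c/(2K)$ for all price vectors $\pi'$ in $\Sigma$. Let $\varphi\colon[0,\omega]\to[-1/|I|,0]$ be convex, piecewise linear, and not affine on any interval longer than $\zeta$. Put
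\[
\psi(a)=\pi\cdot a+\kappa\sum_{i\in I}\varphi(a_i),\qquad F_\kappa=\{a\in[0,\omega]^I:\psi(a)\le1\}.
\]
The inclusions hold, and the number of linear inequalities defining $F_\kappa$ does not depend on $\kappa$.

Let $\bar a$ be the average of the funded projects in $F_\kappa$, weighted by funding. It converges to $w/z$, so eventually $\bar a_i<\omega$ for all $i$. If $\psi(\bar a)<1$, then some mixture of vertices exceeds $\bar a$ in every coordinate, contradicting weak Pareto-optimality. So $\psi(\bar a)=1$, and Jensen's inequality for $\varphi$ is tight in each coordinate. Hence every funded project in $F_\kappa$ is within $\zeta$ of $\bar a$ in each coordinate. By regularity, some $\pi'$ has $\pi'\cdot w/z\le1-c/K$. The claim follows from the choice of $\zeta$.
\end{proof}

\section{Separability and Priceability}

\subsection{Definition and properties}

In this section, a rule maps each divisible instance to a non-empty set of outcomes, its \emph{winners}. We say that the rule is
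\begin{itemize}
\item \emph{consequentialist} if for each $(N,b)$ the winners are exactly the outcomes maximizing some function $g(x)$, with values in a totally ordered set, that does not depend on $M$;
\item \emph{Pareto-optimal} if no winner is Pareto-dominated by another outcome;
\item \emph{continuous} if, whenever instances with the same $(N,b)$ converge entrywise to an instance, as fixed-length lists of projects and supplies, the utility vectors of winners converge to that of any winner in the limit (supplies of equal projects are added);
\item \emph{separable} if the winners of a disjoint union of two instances are the unions of their winners;
\item \emph{priceable} if every winner has a cost sharing.
\end{itemize}
Separability is the divisible form of a condition discussed by \citet[Remark~1]{PS}. This version of priceability is also known as decomposability \citep{Brandl}. The following is proved in the appendix.

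\begin{proposition}\label{prop:axioms}
The entropy rule has all five properties.
\end{proposition}

\subsection{The axioms force entropy maximization}

Given an instance $(N,b,M)$, we \emph{add an isolated voter} by introducing a voter $0$ with any budget $B>0$, who values nothing in $M$, and an unlimited supply of $\unit_0$.

\begin{theorem}\label{thm:div}
Let $f$ be a consequentialist, Pareto-optimal, and continuous rule on non-satiated divisible instances.
\begin{enumerate}
\item[(a)] If $f$ is separable, then all its winners maximize entropy.
\item[(b)] If $f$ is priceable, then the same holds on every instance obtained by adding an isolated voter.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix a district and let $O=\{0\}$. Either hypothesis implies:
\begin{itemize}
\item[(P)] If the projects valued by a voter are valued by nobody else, then exactly her budget is spent on them.
\end{itemize}
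For a state $\sigma$, let $M_\sigma$ consist of $D$ and an unlimited supply of the \emph{private projects} $\unit_i/\pi_i$, $i\in I$. Let $V(\sigma)$ be the score of its winners. A project with $\pi\cdot a<1$ is strictly dominated by a mixture of private projects. So it is never funded, and adding it to $M_\sigma$ does not change the winners.

In particular, idle steps preserve $V$. Also, $V(Z(\ell))$ is strictly increasing in $\ell$: if we add the outsider's project from a lower standard state to a higher one, the winner of the lower state becomes available but does not win.

\emph{Step 1: if $\sigma\leadsto\Sigma$, then $V(\sigma)\le\max_{\sigma'\in\Sigma}V(\sigma')$.}
It suffices to consider a price step. Take $\omega>\max_i1/\pi_i$, add an unlimited supply of the vertices of $F_\kappa$ to $M_\sigma$, and let $x_\kappa$ be a winner. For small $\kappa$, the available projects outside $F_\kappa$ are those of $D^+$. Let $d$ be the funding of these, let $z=K-|d|$, and let $w$ be the utility vector obtained from projects in $F_\kappa$. Pass to a sequence $\kappa\to0$ along which $(d,z,w)$ and the list of vertices converge, and use the same letters for the limits. We show that $(z,w)$ is regular.

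No outcome of $M_\sigma$ gives everyone more than the limit utilities, since it would dominate $x_\kappa$ for small $\kappa$. As $\pi\cdot w\le z$, this gives $\pi\cdot w=z$. It also gives $d=D^+$ whenever $w_i>0$ for all $i\in N$. Otherwise we could fund $\epsilon$ more of some $a\in\supp D^+$, buy $w-\epsilon a$ through private projects, and have $\epsilon(\lambda\cdot a-1)>0$ left to distribute.

The limit menu is $M_\sigma$ plus some projects with $\pi\cdot a\le1$. It is also the limit of menus in which these added projects are multiplied by factors increasing to $1$, and those menus have the same winners as $M_\sigma$. By continuity, the limit utilities are those of the winners of $M_\sigma$. By (P), $\mu w_0=B$, and $\lambda_iw_i=b_i$ for all $i\in N$ if $D=0$. Finally, $\sum_{i\in N}\lambda_iw_i=z-B=k-|d|$. So $(z,w)$ is regular, and $w_i\le z/\pi_i<\omega z$.

By Lemma~\ref{lem:curve}, there are $\sigma'\in\Sigma$ and $\kappa$ such that $x_\kappa$ becomes available in $M_{\sigma'}$ after adding projects with $\pi'\cdot a<1$. Hence $V(\sigma)\le g(x_\kappa)\le V(\sigma')$.

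\emph{Step 2: an outcome near $x^*$ has a high score.}
Let $\sigma=((1+\eta)\lambda^*,1,(1-\eta)x^*)$ and $\ell_\eta=\lev(\sigma)-2\Delta$. Note that $\ell_\eta\to L^*$ as $\eta\to0$. Since $V(Z(\ell_\eta+\Delta))>V(Z(\ell_\eta))$, Lemmas~\ref{lem:up} and~\ref{lem:down} give
\[
V(\sigma)>V(Z(\ell_\eta))\ge V(\sigma^i)\qquad\text{for all }i\in N.
\]
Take a winner of $M_\sigma$. It funds the private project of each $i\in N$, since otherwise it would be available in $M_{\sigma^i}$ after adding the dominated project $\unit_0$. Here $D^+=D$, so Pareto-optimality implies, as in Step~1, that all of $(1-\eta)x^*$ is funded. By (P), the district's private projects receive $\eta k$ in total. So this winner is available in the menu $M^\eta$ consisting of $M$, unlimited $\unit_0$, and a supply $\eta k$ of each of these private projects. Thus, winners of $M^\eta$ score more than $V(Z(\ell_\eta))$.

\emph{Step 3: passing to the limit.}
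Let $x^\eta$ be the district part of a winner of $M^\eta$; by (P), $|x^\eta|=k$. Along some sequence $\eta\to0$, it converges to an outcome $x$ of the district. Suppose $x$ does not maximize entropy, and take $\lambda$ from Proposition~\ref{prop:dual}(c). For small $\eta$ in the sequence, the state $\xi=(\lambda,1,x^\eta)$ has level below $\ell_\eta$, so $V(\xi)\le V(Z(\ell_\eta))$ by Lemma~\ref{lem:down}. But our winner is available in $M_\xi$, contradicting Step~2.

So $u(x^\eta)\to u^*$. By continuity, on the district with the isolated voter added, every winner gives the district the utilities $u^*$. Now (P) and Proposition~\ref{prop:dual}(b) give part (b), and separability gives part (a).
\end{proof}

\paragraph{Other characterizations.}
Without caps, the entropy rule maximizes Nash welfare \citep{KP}, and that rule was characterized by \citet{GN}. With caps the two differ, as (a) and (b) do in the introduction. \citet{GP} characterize the set of Lindahl payoffs as a set-valued bargaining solution. The closest work is by \citet{Casey}, who shows that harmonic entropy is the only score on payment vectors meeting three requirements modeled on PAV. Our axioms constrain only the choices of a rule, and the objective is not assumed to involve payments.

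\section{The Core}

We return to committee elections. For an election $E$ with $n$ voters and $k$ seats, the \emph{society} $E^{r,t}$ contains $t$ copies of each voter and each candidate of $E$. It also contains $r$ \emph{outside parties}, each with $nt$ voters who approve exactly $(r+1)kt$ candidates of their own. The committee size is $(r+1)kt$.

Let $W$ be a committee of the society, possibly after adding candidates. Let $W(a)$ count its members that are copies of candidates of $E$ with supporter vector $a$. We call $W$ \emph{$\epsilon$-entropic} if $\sum_a|W(a)-tx(a)|\le\epsilon t$ for some entropy maximizer $x$ of $E$.

\begin{theorem}\label{thm:core}
For every non-satiated election $E$ there is $r_0$ such that, for all $r\ge r_0$ and $\epsilon>0$, there is $\delta>0$ with the following property. If $t\ge1/\delta$ and $f$ is a consequentialist rule satisfying the $(1+\delta)$-core, then one can add at most $\epsilon t$ candidates to $E^{r,t}$ so that every committee returned by $f$ is $\epsilon$-entropic.
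\end{theorem}

The added candidates may depend on $f$. The outside parties cannot be omitted (Remark~\ref{rem:outside}).

We apply Section~\ref{sec:paths} to the district $E$, with one outsider of budget $k$ for each outside party. Thus $B=rk$, and each $i\in I$ stands for a \emph{bloc} of voters entitled to $tb_i$ seats. By Remark~\ref{rem:bounded}, all states used below satisfy $|B\log\mu|\le c_0$, for a constant $c_0$ depending only on $E$. We choose $r_0$ so large that this implies
\begin{equation}\label{eq:mu}
\tfrac12\le\mu\le1+\tfrac s2.
\end{equation}
All prices are then at least $\pi_{\min}=\min(\frac12,\theta s/2)$. We also require $r_0>2+3/\pi_{\min}$.

Fix $r\ge r_0$ and $\epsilon$, and suppose that no $\delta$ works. Then there is a sequence of values $t\to\infty$ with counterexamples $f_t$ satisfying the $(1+o(1))$-core. Let $g_t$ be the objective of $f_t$ for the voters and committee size of $E^{r,t}$. Until the end of the proof, $t$ ranges over this sequence.

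\subsection{Simulating divisible projects}

For each project $a\in[0,1]^I$ we fix a \emph{slate} of $Kt$ candidates. To construct it, let each voter of bloc $i$ approve each candidate independently with probability $a_i$. Consider a subset $X$ of bloc $i$ and a subset $T$ of the slate. By Hoeffding's inequality, the number of approvals between them differs from $a_i|X||T|$ by more than $t^{7/4}$ with probability $\exp(-\Omega(t^{3/2}))$. There are $2^{O(t)}$ such pairs, so for large $t$ we can fix a slate for which this never happens. Then, for every subset $T$, all but $2t^{7/8}$ voters of bloc $i$ approve $a_i|T|\pm t^{7/8}$ members of $T$.

Let $Q$ be a finite menu of such projects, at least one of them unlimited; from now on we write unlimited supplies as $\infty$. A set of slate candidates \emph{respects} $Q$ if it has at most $tQ(a)$ members from the slate of each $a$. Let $V_t(Q)$ be the maximum of $g_t$ over committees respecting $Q$. An outcome $x$ of $Q$ \emph{fits} another such menu $Q'$ if $x(a)<Q'(a)$ for every $a$ with $Q'(a)<Q(a)$.

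\begin{lemma}\label{lem:sim}
Let $W_t$ attain $V_t(Q)$, and let $tx_t(a)$ count its members from the slate of $a$. Every limit point of $(x_t)$ is in the core of $Q$. Consequently, for all large $t$:
\begin{enumerate}
\item[(a)] if every core outcome of $Q$ fits one of $Q_1,\dots,Q_m$, then $V_t(Q)\le\max_jV_t(Q_j)$;
\item[(b)] if $Q'\le Q$ and no core outcome $x$ of $Q$ has $x\le Q'$, then $V_t(Q')<V_t(Q)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose $S\subseteq I$ blocks a limit point $x$ using $x'$. Scaling $x'$ down slightly, we may assume $|x'|<b(S)$. Extend $W_t$ to a maximal candidate set respecting $Q$. In the resulting election, $f_t$ returns $W_t$. Let $T$ contain $\lfloor tx'(a)\rfloor$ of the available candidates from each slate. Along the subsequence, all but $o(t)$ voters of each bloc $i\in S$ have utility $tu_i(x')+o(t)$ for $T$ and $tu_i(x)+o(t)$ for $W_t$. These voters are entitled to $tb(S)-o(t)\ge|T|$ seats. This contradicts the $(1+o(1))$-core.

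If $x$ fits $Q_j$ and $x_t$ is close to $x$, then $W_t$ respects $Q_j$, which gives (a). If (b) failed infinitely often, we could choose these $W_t$ to respect $Q'$, and a limit point would be a core outcome with $x\le Q'$.
\end{proof}

\subsection{The core forces price steps}

For a state $\sigma$, let $F(\sigma)=\{a\in[0,1]^I:\pi\cdot a\le1\}$. Let $Q_\sigma$ be the infinite menu consisting of $D^+$ and an unlimited supply of every project in $F(\sigma)$; outcomes still have finite support. We now call the unlimited projects of a menu its \emph{fillers}. We describe an outcome by its funding $d$ of $D^+$, the amount $z$ spent on fillers, and the utility vector $w$ obtained from fillers.

\begin{lemma}\label{lem:regular}
Suppose $\mu\ge\frac12$ and all prices are at least $\pi_{\min}$. In every core outcome of $Q_\sigma$, the pair $(z,w)$ is regular and $w_i<z$ for all $i\in I$.
\end{lemma}
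\begin{proof}
Put $y_i=\pi_iw_i$ for $i\in I$, so that $\sum_iy_i\le z\le(r+1)k$. Any two outsiders $j,j'$ can secure utility $k/\mu$ each by funding $(\unit_j+\unit_{j'})/(2\mu)$. So all outsiders but at most one have $y_j\ge k$. Hence $z\ge(r-1)k$, and every $i\in I$ has $y_i\le3k$. By the choice of $r_0$, we get $w_i<(r-2)k<z$.

Suppose a coalition has $z'\ge(r-2)k$ to spend on fillers, and $0\le w'\le w$ satisfies $\pi\cdot w'<z'$. Then the coalition can obtain strictly more than $w'$ in every coordinate, since $w'/z'$ can be increased in every coordinate within $F(\sigma)$. We use this four times.
\begin{itemize}
\item The coalition $I$, keeping $d$, blocks unless $\pi\cdot w=z$.
\item The coalition $I\setminus\{i\}$, keeping $d$, has $z-b_i$ left. It blocks unless $y_i\le b_i$.
\item The coalition $O$ blocks unless $\sum_{j\in O}y_j\ge B$.
\item Suppose $w_i>0$ for all $i\in N$, and $d(a)<D^+(a)$ for some $a$. Then $I$ blocks by funding a small amount $\gamma$ more of $a$, with $w'=w-\gamma a$ and $z'=z-\gamma$.
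\end{itemize}
Thus $\sum_{j\in O}y_j=B$ and $\sum_{i\in N}y_i=k-|d|$, and conditions (i)--(iii) follow.
\end{proof}

We will also apply Lemma~\ref{lem:regular} to limits. Consider a sequence of menus, each consisting of $D^+$, of fillers in $[0,1]^I$ that have $\pi\cdot a\le1+o(1)$ and whose convex hull contains $F(\sigma)$, and of further supply totaling $o(1)$. Take core outcomes, ignoring the funding of this further supply. Any limit of their triples $(d,z,w)$ describes an outcome of $Q_\sigma$. This outcome is in the core, since a deviation from it could be copied, and would succeed, far enough along the sequence.

The core does not determine a committee down to the last seat, so a few old fillers may survive each step. To absorb them, we keep a small supply of every project in every menu. A \emph{buffer} is a finite menu $R$ on $[0,1]^I$ with finite supplies. Let $Q_\sigma^R$ equal $Q_\sigma+R$ on $\supp R$ and zero elsewhere, and put $V_t^R(\sigma)=V_t(Q_\sigma^R)$. A statement holds \emph{for fine buffers} if there are $\kappa>0$ and a finite set $U$ such that it holds whenever $|R|\le\kappa$ and $\supp R\supseteq U$, for all $t$ large enough given $R$. Finitely many such statements hold simultaneously for fine buffers.

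\begin{lemma}\label{lem:monotone}
Suppose all states involved satisfy the assumptions of Lemma~\ref{lem:regular}.
\begin{enumerate}
\item[(a)] If $\sigma\leadsto\Sigma$, then $V_t^R(\sigma)\le\max_{\sigma'\in\Sigma}V_t^R(\sigma')$ for fine buffers.
\item[(b)] If $\ell'<\ell$, then $V_t^R(Z(\ell'))<V_t^R(Z(\ell))$ for fine buffers.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) An idle step does not change the menu, so consider a price step. Take $F_\kappa$ from Lemma~\ref{lem:curve} with $\omega=1$. Let $|R|\le\kappa$, and let $\supp R$ contain $\supp D$ and the vertices of $F_\kappa$. Obtain $Q$ from $Q_\sigma^R$ by making $F_\kappa\cap\supp R$ unlimited.

We claim that for some $\kappa$ and all such $R$, each core outcome of $Q$ has all its funded fillers in $F(\sigma')$ for a single $\sigma'\in\Sigma$. Otherwise, take counterexamples with $\kappa\to0$ whose triples converge. By Lemma~\ref{lem:regular}, the limit is regular with $w_i<z$ for all $i$, and Lemma~\ref{lem:curve} gives a contradiction. Such an outcome fits $Q_{\sigma'}^R$, because only unfunded fillers have their supply reduced, and it stays positive. Since $Q_\sigma^R\le Q$, Lemma~\ref{lem:sim}(a) gives the result.

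(b) Let $\pi'$ and $\pi$ be the prices of $Z(\ell')$ and $Z(\ell)$. They differ only in that $\mu'>\mu$, so $Q_{Z(\ell')}^R\le Q_{Z(\ell)}^R$. Let $\supp R$ contain the vertices of $F(Z(\ell))$, and let $|R|\to0$. By Lemma~\ref{lem:regular}, core outcomes of the larger menu have $\pi'\cdot u(x)\to k+B\mu'/\mu>K$. Outcomes of the smaller menu have $\pi'\cdot u(x)\le K+|\pi'||R|$. So Lemma~\ref{lem:sim}(b) applies once $|R|$ is small.
\end{proof}

\subsection{The core forces entropy maximization in the limit}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Let $M^\circ$ consist of $M$ and unlimited $\unit_j$ for $j\in O$. This menu describes the society. Call $x\le M$ \emph{far} if its $\ell_1$-distance from every entropy maximizer is at least $\epsilon/2$.

\emph{Step 1: far outcomes have low scores.}
Let $x$ be far with $|x|\le k$, and take $\lambda$ from Proposition~\ref{prop:dual}(c). Increase $x$ slightly on all of $\supp M$, to get $D\le M+1$ with $L(\lambda,D)<L^*$. By compactness, there are $\gamma\in(0,\epsilon/2)$ and finitely many such states $\xi_j=(\lambda^j,1,D_j)$ such that
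\begin{equation}\label{eq:cover}
\text{every far $x$ with $|x|\le k+r\gamma$ satisfies $x<D_j$ on $\supp M$ for some $j$.}
\end{equation}
Choose $\ell_0<L^*$ above the levels of all $\xi_j$. By Lemmas~\ref{lem:down} and~\ref{lem:monotone}, after decreasing $\gamma$, there is a finite set $U_0\supseteq\supp M^\circ$ such that for large $t$,
\begin{equation}\label{eq:low}
V_t^{R'}(\xi_j)\le V_t^{R'}(Z(\ell_0))\qquad\text{whenever $|R'|\le\gamma$ and $\supp R'\supseteq U_0$.}
\end{equation}

\emph{Step 2: the added projects.}
Let $\sigma=((1+\eta)\lambda^*,1,(1-\eta)x^*)$, with prices $\pi$. Call a vertex $a$ of $F(\sigma)$ \emph{mixed} if $\pi\cdot a=1$ and $a\ne\unit_j$ for all $j\in O$. A vertex has at most one coordinate outside $\{0,1\}$, and outsiders have price $1$. So a mixed vertex either has a district coordinate equal to $1$, or is supported on a single district coordinate. In both cases,
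\begin{equation}\label{eq:mixed}
\sum_{i\in N}\pi_ia_i\ge s\qquad\text{and}\qquad\sum_{j\in O}a_j\le1-s.
\end{equation}
Let $J$ give each mixed vertex the supply $2\eta k/s$. The number of vertices is bounded independently of $\eta$, and $\lev(\sigma)\to L^*$ as $\eta\to0$. So we can fix $\eta$ with $|J|\le\gamma/2$ and $\lev(\sigma)-3\Delta>\ell_0$.

\emph{Step 3: the enlarged society has a high score.}
Obtain $\hat\sigma$ from $\sigma$ by multiplying all prices by a factor $\rho>1$. We take $\rho$ so close to $1$ that $\rho(1+\eta)\le2$, $B\log\rho\le1$, and $|\lev(\hat\sigma)-\lev(\sigma)|<\Delta$. Put $\ell=\lev(\hat\sigma)-2\Delta$. Then $\ell>\lev(\sigma)-3\Delta$, so $\ell$ exceeds $\ell_0$ and each $\lev(\sigma^i)$. Lemmas~\ref{lem:down}, \ref{lem:up}, and~\ref{lem:monotone} give, for fine buffers,
\begin{equation}\label{eq:escape}
V_t^R(\hat\sigma)>V_t^R(Z(\ell))\ge V_t^R(\sigma^i)\qquad\text{for all }i\in N.
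\end{equation}

Obtain $Q$ from $Q_{\hat\sigma}^R$ by making the vertices of $F(\sigma)$ unlimited, where $\supp R$ contains these vertices and $U_0$. Apply Lemma~\ref{lem:regular} to $\sigma$, in the limit $|R|\to0$. It shows that for fine buffers, every core outcome of $Q$ has $w_i<z$ for all $i$, and $\sum_{j\in O}w_j>B-\eta k$. Weak Pareto-optimality then gives $\pi\cdot w=z$. So every funded filler has $\pi\cdot a=1$. It therefore lies outside $F(\hat\sigma)$ and is a vertex of $F(\sigma)$. There are two cases.
\begin{itemize}
\item If $w_i=0$ for some $i\in N$, then all funded fillers lie in $F(\sigma^i)$, and the outcome fits $Q_{\sigma^i}^R$.
\item Otherwise, all of $(1-\eta)x^*$ is funded, by the last deviation in the proof of Lemma~\ref{lem:regular}. So $z\le B+\eta k$ and $\sum_{i\in N}\pi_iw_i<2\eta k$. By \eqref{eq:mixed}, each mixed vertex $a$ receives less than $J(a)$, and the outcome fits $M^\circ+J+R$.
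\end{itemize}
Since $V_t(Q)\ge V_t^R(\hat\sigma)$, Lemma~\ref{lem:sim}(a) and \eqref{eq:escape} give $V_t(M^\circ+J+R)>V_t^R(Z(\ell))$. Fix a buffer $R$ with $|R|\le\gamma/2$ for which this holds for all large $t$.

By \eqref{eq:mu} and \eqref{eq:mixed}, a mixed vertex costs at most $\frac s2+(1+\frac s2)(1-s)\le1$ at the prices of $Z(\ell_0)$. So the projects of $J$ are already unlimited in $Q_{Z(\ell_0)}^R$. Using $\ell>\ell_0$ and \eqref{eq:low}, for all $j$ and large $t$ we get
\begin{equation}\label{eq:final}
V_t(M^\circ+J+R)>V_t^R(Z(\ell_0))=V_t^{R+J}(Z(\ell_0))\ge V_t^{R+J}(\xi_j).
\end{equation}

\emph{Step 4: the winners are entropic.}
Take a committee attaining $V_t(M^\circ+J+R)$. The slates of projects in $M^\circ$ consist of exact copies of candidates of $E^{r,t}$. So this committee becomes available after adding at most $t|J+R|\le\epsilon t$ candidates to $E^{r,t}$. Up to exchanging identical candidates, all committees of the enlarged election respect $M^\circ+J+R$. Hence all its winners attain $V_t(M^\circ+J+R)$. Since $f_t$ is a counterexample, some winner $W_t$ is not $\epsilon$-entropic.

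Let $\bar x$ be a limit point of these winners as in Lemma~\ref{lem:sim}, and let $x=\min(\bar x,M)$. Since $\bar x$ is in the core, each outsider $j$ has utility at least $k$, and so $\bar x(\unit_j)\ge k-\gamma$. Thus $|x|\le k+r\gamma$. If $x$ were far, then by \eqref{eq:cover}, infinitely many $W_t$ would respect some $Q_{\xi_j}^{R+J}$, contradicting \eqref{eq:final}. So $x$ is within $\epsilon/2$ of an entropy maximizer. Along the subsequence, $\sum_a|W_t(a)/t-x(a)|\le\gamma+o(1)$. Hence $W_t$ is eventually $\epsilon$-entropic, a contradiction.
\end{proof}

\subsection{Phragm\'en's objection applies to core-stable objectives}

For an integer $q\ge3$, let $E_q$ have $q$ voters and $q^2$ seats. One voter forms the \emph{small party}, and the others form the large party. Each party has $q^2$ candidates of its own, and there are $2q$ common candidates. The society $E_q^{r,t}$ is laminar. Laminar proportionality requires electing all common candidates and $(q-2)t$ candidates of the small party.

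\begin{corollary}\label{cor:laminar}
Fix $q\ge3$, a sufficiently large $r$, and $\epsilon>0$. For all large $t$ and every consequentialist rule satisfying the core, one can add at most $\epsilon t$ candidates to $E_q^{r,t}$ so that every winning committee contains at most $\epsilon t$ of the small party's own candidates.
\end{corollary}
\begin{proof}
The small party has budget $q$. By Example~\ref{ex:half}, the unique entropy maximizer spends all of it on common candidates. Now apply Theorem~\ref{thm:core}.
\end{proof}

Thus an agreement covering a fraction $2/q$ of the district's seats can cost the small party almost all seats of its own. The added candidates do not explain this loss: whichever ones we add, Phragm\'en's rule gives the small party at least $(q-2-2\epsilon)t-2$ such seats (Remark~\ref{rem:phragmen}).

\section{Conclusion}

\citet{PS} distinguished Thiele's proportionality from Phragm\'en's. Our results point to a third kind, under which two parties split the cost of their common candidates evenly. Among continuous, Pareto-optimal, consequentialist rules for non-satiated divisible instances, it is forced by separability. Among consequentialist committee rules, it is forced by the core, for large districts of large societies and up to a vanishing fraction of added candidates.

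We do not know whether Theorem~\ref{thm:core} holds for the exact core without adding candidates. In particular, we have not excluded a consequentialist core-stable rule that is laminar proportional on exactly laminar elections. By Corollary~\ref{cor:laminar}, such a rule would have to react sharply to a few extra candidates. Two further questions seem natural. Can continuity be dropped from Theorem~\ref{thm:div}? And how well can a consequentialist rule approximate the core if it follows Phragm\'en on nearly laminar elections?

\appendix

\section{Additional Discussion}

\begin{remark}[Sequential rules]\label{rem:sequential}
Suppose a rule repeatedly elects a candidate with the smallest \emph{key}. The key may depend on $N$, on $k$, on the candidate's supporter set, and on the ordered supporter sets of earlier winners. Include the supporter set in the key, as a tie-breaker. Phragm\'en's rule and Equal Shares completed by approval score have this form. Given a committee $W$, run the rule on $W$ alone and record the keys. In the first round where this sequence differs from that of the full election, its key is larger, since a candidate with the same supporters was available in the full election. So the rule minimizes this sequence lexicographically, and is consequentialist.
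\end{remark}

\begin{remark}[Outside parties are needed]\label{rem:outside}
Consider the rule that elects unanimously approved candidates first, and fills the remaining seats by the harmonic entropy rule. It is consequentialist, with a lexicographic objective. It also satisfies the core. Suppose there are $m<k$ unanimous candidates and $S$ blocks with $T$; then $|T|>m$. Delete $m$ members of $T$, including all unanimous ones. At most $(k-m)|S|/n$ candidates remain, and each utility drops by at most $m$. So $S$ also blocks in the election for the remaining seats, which is impossible. On the $t$-fold replica of the example in the introduction, with $o(t)$ added candidates, the core of that remaining election gives the small party at least $8t-o(t)$ seats of its own, rather than $6t$. So Theorem~\ref{thm:core} fails for $r=0$.
\end{remark}

\begin{remark}[Phragm\'en's rule on $E_q^{r,t}$]\label{rem:phragmen}
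In Phragm\'en's rule, voters earn money continuously. A candidate is elected as soon as its supporters hold the price of a seat, and their balances are then reset. Break ties toward larger supporter sets, let a seat cost $1$, and let each voter earn $q$ per unit of time. The rule then runs at least until time $1$. Add any $\epsilon t$ or fewer candidates. While a common candidate remains, the district holds at most $1$ and elects no party candidate. So the common candidates are exhausted by time $(2qt+\epsilon t+1)/(q^2t)$. Between then and time $1$, the small party earns at least $(q-2-\epsilon)t-1$. It spends at most $\epsilon t$ on added candidates and never holds more than $1$. The rest goes to its own candidates.
\end{remark}

\section{Proofs Omitted From the Main Text}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
In the variables $v_i=\log\lambda_i$, the function $L(\cdot,D)$ is convex for every $D$. Write $v_i^+$ and $v_i^-$ for the positive and negative parts. For $a\ne0$, the term $\log\max(1,\lambda\cdot a)$ is at least $\max_{i:a_i>0}v_i^+$ minus a constant. Apply non-satiation to the sets $\{i:v_i>h\}$ and integrate over $h>0$. This gives
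\[
L(\lambda,M)\ge c\max_iv_i^++\sum_ib_iv_i^--c'
\]
for constants $c>0$ and $c'$. So a minimizer exists.

(a) The subgradients of $L(\cdot,M)$ with respect to $v$ have coordinates $-b_i+\sum_ax(a)\lambda_ia_i/(\lambda\cdot a)$, where $x\le M$ satisfies the first two conditions of being balanced. So zero is a subgradient exactly if a balanced outcome exists.

We next prove (c) for every $x\le M$ with $|x|\le k$ that is not balanced at $\lambda^*$. Suppose $L(\lambda,x)\ge L^*$ for all $\lambda$ near $\lambda^*$. Since $L(\lambda^*,x)\le L(\lambda^*,M)=L^*$, equality holds. So $x(a)=M(a)$ whenever $\lambda^*\cdot a>1$, and $\lambda^*$ minimizes $L(\cdot,x)$. The subgradient condition gives some $x'\le x$ that is balanced at $\lambda^*$. Since $|x'|=k\ge|x|$, we get $x'=x$, a contradiction. Statement (c) will thus follow from (b).

(b) For any cost sharing, Jensen's inequality gives
\[
\sum_ip_i(a)\log\frac{a_i}{p_i(a)}\le\log(\lambda\cdot a)-\sum_ip_i(a)\log\lambda_i,
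\]
with equality for $p_i(a)=\lambda_ia_i/(\lambda\cdot a)$. Hence $H(x)\le L(\lambda,x)$ for all $\lambda$, and outcomes balanced at $\lambda^*$ have $H(x)=L^*$. By the previous paragraph, all other outcomes have $H(x)<L^*$.

Under the first two conditions of being balanced, \eqref{eq:balance} is equivalent to
\[
\lambda_i^*u_i(x)=b_i+\sum_{a:\lambda^*\cdot a>1}M(a)\lambda_i^*a_i\Bigl(1-\frac1{\lambda^*\cdot a}\Bigr)\qquad\text{for all }i,
\]
which determines $u^*$. Those two conditions describe exactly the outcomes that maximize $\lambda^*\cdot u(x)=k+\sum_ax(a)(\lambda^*\cdot a-1)$. So every outcome with utility vector $u^*$ satisfies them, and is balanced.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:axioms}]
The rule is consequentialist by definition, and priceable because its winners have finite entropy. Its winners maximize $\lambda^*\cdot u(x)$, so it is Pareto-optimal. An outcome of a disjoint union is balanced exactly if both parts are, so it is separable.

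For continuity, let $M_j\to M$ as lists. Obtain $M'$ from $M$ by halving all project vectors and scaling the supplies down slightly, so that $M'$ is still non-satiated. For large $j$ we have $L(\cdot,M_j)\ge L(\cdot,M')$, while the minima of $L(\cdot,M_j)$ are bounded above. By the lower bound in the previous proof, the minimizers stay in a compact subset of $\reals_{>0}^N$. Along any subsequence on which minimizers and winners converge, the conditions of being balanced pass to the limit. By Proposition~\ref{prop:dual}, the limit has utility vector $u^*$.
\end{proof}

\end{document}
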